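# Quantum inductive inference with one register

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freivalds and Bonner [Theoretical Computer Science 397 (2008) 70–76] found a class of recursive functions which a quantum finite automaton learns, and which no probabilistic finite automaton learns with probability $p>\frac12$. They suggested giving the learner registers for input values. We determine how large the quantum advantage then becomes, when values can only be stored, compared for equality, and output. A quantum automaton with four states and one register learns, with probability $1-\epsilon$, a class on which a probabilistic learner must hold linearly many of the values it has read. This is so for every positive probability of success, even for learning in the limit and with unlimited auxiliary memory, and it is optimal up to a constant factor. If the length $n$ of the informative part of the input is announced beforehand, the cost for the same class drops to $\Theta(n/\log n)$ registers.

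*Keywords:* Quantum computation; Register automata; Inductive inference; Limited memory

## 1. Introduction

In the model of learning due to Gold [9], a machine receives the values $f(0),f(1),\ldots$ of a total recursive function and proposes programs for it. Programs are natural numbers, and $\phi_e$ is the function computed by $e$ in a fixed acceptable programming system [16]. The machine *converges* to $e$ if its last output is $e$, or if it makes infinitely many outputs and almost all of them are $e$. It identifies $f$ *in the limit* if it converges to a program for $f$. It identifies $f$ *finitely* if it outputs a single program, a correct one, and stops. A class is identified with probability $p$ if each of its members is identified with probability at least $p$.

Freivalds and Bonner [5] took finite automata for machines. Such a machine sees a large value only as "large", and proposes a program by copying the value it is reading. Their class $V_\epsilon$ is finitely identified with probability $1-\epsilon/2$ by a ten-state quantum automaton, but by no probabilistic finite automaton with probability $p>\frac12$. For a related separation on promise problems, see Gainutdinova and Yakaryılmaz [7].

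That advantage disappears once the classical machine has two counters. Freivalds and Bonner also mention a stronger kind of learner, modelled on Blum, Shub and Smale [2], which keeps input values in registers. They do not consider its quantum version.

We show that one quantum register makes the advantage as large as it can be. Against learners which can only store values, test them for equality, and output them, the number of registers needed is linear in the number of values read (Theorem 4.1). We then show that advance notice of the length of the data saves a logarithmic factor, and no more (Theorems 4.2 and 4.3).

## 2. Limited memory learning with registers

Call the values $0,1,2,3$ *small*, and all other natural numbers *names*. A *renaming* is a permutation of the names. We write functions as strings of values. Our targets have the form $f=w3^\infty$, where the finite word $w$ does not contain $3$. Logarithms are binary.

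A *probabilistic register learner* has a supply of registers, initially empty, each able to hold one name. When it reads a small value, it observes that value. When it reads a name, it observes that this is a name, and which registers hold it. It may then store the name, copy or erase contents of registers, and output the content of a register.

Its decisions are arbitrary measurable functions of its coin tosses and of *all its observations so far*. The list of these observations, together with the contents of the registers, is its *configuration*. Note that renaming the input merely renames the outputs.

Access to data is thus as in the automata of Kaminski and Francez [12], but the control has unlimited memory and need not be computable. In particular, it can simulate any finite quantum control which operates classical registers. Such a learner identifies $V_\epsilon$ with one register.

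Like Freivalds, Kinber and Smith [6], we measure memory against the data received. A learner *uses $k(t)$ registers* if at most $k(t)$ registers are occupied when $t$ values have been read. A *forewarned* learner is told $n=|w|$ at the start, and it uses $k(n)$ registers if it never occupies more than that. We impose these bounds on all inputs. This loses no generality, since a learner about to exceed its bound may simply be stopped.

The closest earlier results concern data streams. Le Gall [13] proved an exponential separation of quantum from classical online space. Gavinsky et al. [8] separated $O(\log n)$ qubits from $\Omega(\sqrt n)$ bits. Kallaugher, Parekh and Voronova [11] derive several such advantages from a superposition of data items, which is also our resource. Classical lower bounds with exponent arbitrarily close to 1 were obtained for queries and communication by Bansal and Sinha [1] and by Sherstov, Storozhenko and Wu [17], and for memory by Zhao et al. [18].

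Those memory bounds count bits and allow arbitrary computation on the data. Ours count stored names and leave bits free. In this model we obtain the exact order of growth. We make no claim of a linear bound in the bit model.

## 3. Quantum register automata

A *quantum automaton with $r$ registers* acts on the Hilbert space with orthonormal basis $|i;x_1,\ldots,x_r\rangle$. Here $i$ ranges over a finite set of states, and each $x_j$ is a name or the blank $\bot$. For every value $\sigma\ne3$ it has a unitary operator $\delta_\sigma$. It treats all names alike:
$$\delta_{\rho(\sigma)}=\rho\,\delta_\sigma\,\rho^{-1}$$
for every renaming $\rho$, where $\rho$ fixes $\bot$ and the small values.

The automaton starts in $|1;\bot,\ldots,\bot\rangle$ and applies $\delta_\sigma$ on reading $\sigma$. At the first $3$ it measures its first register, outputs the name found there, if any, and stops. It is therefore of the measure-once type.

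The image of a basis vector under $\delta_\sigma$ involves no names other than $\sigma$ and those of the vector. Otherwise, renamings would produce infinitely many equal non-zero amplitudes. Hence finitely many numbers describe the automaton. It is a unitary counterpart of the weighted register automata of Bojańczyk et al. [3].

Fix any $\theta$ with $\theta/\pi$ irrational. One may take $\theta=1$, as in [5], or $\cos\theta=\frac35$, which makes all amplitudes rational. Our automaton $A$ has states $1,2,3,4$ and one register. Its operators are as follows, with basis vectors not mentioned left fixed.

- For a name $x$, $\delta_x$ exchanges $|1;\bot\rangle$ and $|1;x\rangle$.
- $\delta_0$ turns the plane of $|3;x\rangle,|4;x\rangle$ by $\theta$, for every $x$ including $\bot$.
- $\delta_1$ sends $|i;x\rangle$ to $|i+1;x\rangle$, with states taken modulo 4, for every $x$ including $\bot$.
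- $\delta_2$ does the same for $x=\bot$ only.

Call the span of $|1;x\rangle,|2;x\rangle$ the *plane of* the name $x$, and these two vectors its *coordinates*. A vector is *at rest* if it lies in the sum of these planes.

By Dirichlet's approximation theorem, there are infinitely many $q$ for which some angle $\omega=2\pi c/q$, with $c$ prime to $q$, satisfies $|\theta-\omega|\le2\pi/q^2$. Throughout, $q$ is a sufficiently large number of this kind. We need three kinds of input words.

*Permutations.* For $0\le a,b\le3$, the word $1^a2^bx2^{4-b}1^{4-a}$ has length 9 and exchanges $|1-a;x\rangle$ with $|1-a-b;\bot\rangle$. Three such words exchange any two basis vectors carrying names, and fix all others. So any permutation of $m$ coordinates is performed by a word of length at most $27m$.

In the same way we get a *switch* $s(x)$ of length 54, which exchanges $|1;x\rangle$ with $|3;x\rangle$ and $|2;x\rangle$ with $|4;x\rangle$. It contains no name but $x$, and has the same pattern for all $x$. On vectors at rest, two switches $s(x)$ with $h$ zeros between them turn the plane of $x$ by $h\theta$.

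*Rotations.* Suppose $l$ planes are to be turned by given angles. Approximate the angle for $x$ within $\pi/q$, modulo $2\pi$, by $h_x\omega$ with $0\le h_x<q$. In the word $0^q$, insert $s(x)$ at the beginning and again after $h_x$ zeros. The result has length $q+108l$. On vectors at rest it performs all the rotations, with error at most $3\pi/q$ in operator norm.

*Gathering.* Identify the planes of $m/2$ names with $\mathbb R^m$, where $m\ge q$, and let $u_1,\ldots,u_m$ be the standard basis. Given $y\in\mathbb R^m$, turn each plane so that the part of $y$ in it points along its first coordinate. Then permute the odd-numbered coordinates to the front, keeping their order. After $\lceil\log m\rceil$ such rounds, $y$ has become $\|y\|u_1$. This gives a word $g(y)$ of length $O(m\log m)$, which performs, with error $O((\log m)/q)$, an orthogonal map taking $y$ to $\|y\|u_1$.

## 4. Quantum learning with one register

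Let $0<\epsilon<\frac12$.

**Definition 4.1.** $W_\epsilon$ is the set of functions $f=w3^\infty$ for which there is a name $e$ such that $\phi_e=f$ and $A$, reading $f$, outputs $e$ with probability at least $1-\epsilon$.

By definition, $A$ identifies $W_\epsilon$ finitely with probability $1-\epsilon$. A deterministic learner using $t$ registers identifies it too, by keeping every name and calculating the amplitudes of $A$. Our three theorems say how much of this storage can be saved. For the first two we need random inputs which hide a sign from every learner with few registers.

Let $m$ be a multiple of $2q$, and put $N=4m$. A *layer of width $m$* is a random word involving $m/2$ *working* names. It begins with a word performing a uniformly random permutation of their $m$ coordinates. Two *passes* follow, each made of $N$ *cells* numbered $0,\ldots,N-1$. A cell is a word $s(x)0$.

The working names are assigned to cells of the two passes by independent, uniformly random injections $x\mapsto a_x$ and $x\mapsto b_x$. We call this pair of injections the *placement*. Every cell has its own *dummy* name, which occurs nowhere else in the input, and which is used if the cell gets no working name. The layer has length less than $500m$.

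The *lag* of a working name $x$ is $\ell_x=b_x-a_x \bmod N$. Consider a vector at rest with no amplitude on the dummies. The passes turn the plane of $x$ by $(N-a_x+b_x)\theta$. Modulo $2\pi$, this is within $4\pi N/q^2$ of $\ell_x\omega$. The *ideal action* of the layer on $\mathbb R^m$ is the permutation followed by the rotations through the angles $\ell_x\omega$.

Put
$$\beta=2^{-18},\qquad \kappa=\beta^2/6 .$$
In the following three lemmas, the learner's coins and its starting configuration are fixed. We assume that it holds at most $\kappa m$ names at the start of, and throughout, each layer of width $m$.

**Lemma 4.1.** *Fix the permutation of a layer, and an integer $h_x$ for each working name $x$. There is a bijection $T$ of the set of placements, and for each placement $P$ there are a set $S$ of at most $3\kappa m$ names and a set of "moved" working names, such that:*

(a) *the learner ends the layer in the same configuration on $P$ and on $T(P)$;*

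(b) *$T$ adds $h_x$ to the lag of each moved name $x$, and preserves the other lags;*

(c) *for uniformly random $P$, the event that $x$ is moved is independent of the lag of $x$ in $P$, and has probability at least $\frac12\Pr(x\notin S)$.*

**Proof.** Let $H_0,H_1,H_2$ be the sets of names held before, between, and after the passes, and let $S$ be their union. The *record* of $P$ consists of the configurations after each pass, and the positions of the working names in $S$.

We claim that $P'$ has the same record as $P$ if and only if it gives the working names in $S$ the same positions, and puts no working name in a cell whose dummy is in $S$. These conditions are necessary, since a dummy must be read in order to be held.

Suppose they hold. All cells have the same pattern, and no name occurs in two cells of a pass. So the observations in the first pass are determined by which cells contain which members of $H_0$, and this is the same for $P$ and $P'$. The learner therefore acts alike in both runs. Each occupied register ends the pass with the same member of $H_0$, or with the name taken from the same cell. In the latter case the name under $P$ belongs to $H_1$, so the cell contains that name under $P'$ as well. Thus the configurations agree after the first pass. The same argument with $H_1,H_2$ applies to the second pass, and the claim follows.

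We define $T$ separately on each class of placements with a common record, which gives (a). Take a working name $x\notin S$, and fix the positions of all other working names. By the claim, $(a_x,b_x)$ then ranges over a product $G_1\times G_2$ with
$$|G_i|\ge N-m/2-|S|\ge 3N/4 .$$
For every residue $\ell$ modulo $N$, this product contains at least $|G_1|+|G_2|-N\ge N/2$ pairs of lag $\ell$. Select exactly $N/2$ of them. Let $T_x$ map the selected pairs of lag $\ell$ bijectively onto those of lag $\ell+h_x$, and fix the unselected pairs. This defines a bijection of the class which changes only the positions of $x$.

Let $T$ be the composition of the $T_x$ in a fixed order. Call $x$ moved if its pair is a selected one when its turn comes. Then (b) holds.

A uniform placement in the class is still uniform when the turn of $x$ comes, and $x$ still has its original lag. At least half of the pairs are selected, equally many for each lag. So $x$ is moved with probability at least $\frac12$ in each class with $x\notin S$, and its lag is uniform given that it is moved. The lag is also uniform unconditionally, and (c) follows. □

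Ideal layers resemble steps of the parallel Kac walk of Lu et al. [14]. We shall align two vectors plane by plane, as in the coupling used by Pillai and Smith [15] for Kac's walk. The difficulty here is that the learner adaptively chooses planes which we may not touch. We overcome it by showing that the difference of the two vectors spreads over too many planes.

For unit vectors $\psi,\psi'\in\mathbb R^m$, put $d=\psi-\psi'$ and
$$X=\sum_i d_i^2,\qquad Y=m\sum_i d_i^4,\qquad V=m\sum_i\psi_i^4\ \ge1,$$
$$\Phi=X^2+\beta Y,\qquad Z=1+4\beta V,\qquad \Psi=\sqrt{\Phi Z}.$$
The device of weighting a distance in this way is taken from Hairer, Mattingly and Scheutzow [10]. A superscript $+$ will denote a value after a layer.

**Lemma 4.2.** *Let $q^{-3/2}<X\le2$. Two layers of width $m$, acting ideally on $\psi$ and $\psi'$ respectively, can be coupled so that the learner ends both in the same configuration, $X^+\le X$, and $\mathbb E\Psi^+\le(1-\beta)\Psi$.*

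**Proof.** Use the same permutation in both layers. Write $\psi_x,\psi'_x,d_x$ for the parts of the permuted vectors in the plane of $x$, and $R$ for the rotation by $\omega$. Choose $h_x$ to minimize $\|\psi_x-R^{h_x}\psi'_x\|$. Use a uniform placement $P$ in the first layer and $T(P)$ in the second. Both layers have the right distribution, and the configurations agree.

The new difference in the plane of $x$ is $R^{\ell_x}(\psi_x-R^{h_x}\psi'_x)$ if $x$ is moved, and $R^{\ell_x}d_x$ otherwise. Its length is at most $\|d_x\|$, so $X^+\le X$.

We first bound the fourth powers. The mean of $\cos^4+\sin^4$ over $q>4$ equally spaced angles is $\frac34$. By the independence in Lemma 4.1(c), the plane of $x$ thus contributes at most $\frac34m\|d_x\|^4$ to the mean of $Y^+$. The permutation pairs any two given coordinates with probability $1/(m-1)$. Since $\sum d_i^4\ge X^2/m$,
$$\mathbb E\sum_x\|d_x\|^4=\sum_i d_i^4+\frac{X^2-\sum_i d_i^4}{m-1}\le\frac{Y+X^2}{m}.$$
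The same calculation applies to $\psi$. Hence
$$\mathbb EY^+\le\tfrac34(Y+X^2),\qquad \mathbb EV^+\le\tfrac34(V+1).\tag{1}$$

Next we bound the decrease of $X$. Moving $x$ decreases it by
$$\gamma_x=\|d_x\|^2-\|\psi_x-R^{h_x}\psi'_x\|^2\ \in\ [0,\|d_x\|^2].$$
By the Cauchy–Schwarz inequality, the sum of $\gamma_x$ over the working names in $S$ is at most $\sqrt{6\kappa Y}=\beta\sqrt Y$. So Lemma 4.1(c) gives
$$\mathbb E(X-X^+)\ge\tfrac12\Big(\mathbb E\sum_x\gamma_x-\beta\sqrt Y\Big).\tag{2}$$

For $i<j$, let $c_{ij}$ be the product of the lengths of $(\psi_i,\psi_j)$ and $(\psi'_i,\psi'_j)$, and let
$$\Delta_{ij}=\psi_i\psi'_j-\psi_j\psi'_i=d_i\psi_j-d_j\psi_i .$$
Suppose the coordinates $i,j$ are sent to the plane of $x$, and the two plane vectors make an angle $\tau$. The best power of $R$ leaves an angle of at most $\pi/q$. Since $2(1-\cos\tau)\ge\sin^2\tau$,
$$\gamma_x\ge c_{ij}\big(\sin^2\tau-\pi^2/q^2\big)=\Delta_{ij}^2/c_{ij}-c_{ij}\pi^2/q^2,$$
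where $0/0$ is read as $0$. The $c_{ij}$ sum to at most $1$ over any pairing of the coordinates, and to at most $m-1$ over all $i<j$. Therefore the Cauchy–Schwarz and Hölder inequalities give, with sums over $i<j$,
$$\mathbb E\sum_x\gamma_x+\frac{\pi^2}{q^2}\ \ge\ \frac1{m-1}\sum\frac{\Delta_{ij}^2}{c_{ij}}\ \ge\ \frac{\big(\sum|\Delta_{ij}|\big)^2}{m^2}\ \ge\ \frac{\big(\sum\Delta_{ij}^2\big)^3}{m^2\sum\Delta_{ij}^4}.$$
By Lagrange's identity, $\sum\Delta_{ij}^2=1-\langle\psi,\psi'\rangle^2=X-X^2/4\ge X/2$. Also $\Delta_{ij}^4\le8(d_i^4\psi_j^4+d_j^4\psi_i^4)$, so $m^2\sum\Delta_{ij}^4\le8YV$. Insert these bounds in (2), and use $(X^+)^2\le XX^+$:
$$\mathbb E(X^+)^2\le X^2-\frac{X^4}{128YV}+\frac{\beta X\sqrt Y}{2}+\frac{\pi^2X}{2q^2}.\tag{3}$$

Put $\lambda=\sqrt{\beta/(512V)}\le\frac18$. The inequality of arithmetic and geometric means gives
$$\frac{X^4}{128YV}\ge\lambda X^2-\frac{\beta Y}{16},\qquad \frac{\beta X\sqrt Y}{2}\le\beta X^2+\frac{\beta Y}{16}.$$
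The last term of (3) is at most $\beta X^2/4$, because $X>q^{-3/2}$ and $q$ is large. Together with (1), we obtain
$$\mathbb E\Phi^+\le(1+2\beta-\lambda)X^2+\tfrac78\beta Y\le(1+2\beta-\lambda)\Phi,\qquad \mathbb EZ^+\le Z+\beta(3-V).$$

If $V<8$, then $\lambda\ge8\beta$ and $\mathbb EZ^+\le(1+2\beta)Z$. If $V\ge8$, then $\mathbb EZ^+\le(1-4\beta)Z$. In both cases $\mathbb E\Phi^+\,\mathbb EZ^+\le(1-2\beta)\Phi Z$. The Cauchy–Schwarz inequality now yields $\mathbb E\Psi^+\le(1-\beta)\Psi$. □

Fix an integer $D$ with $(1-\beta)^D\le2^{-13}$. A *scrambler* consists of $J=\lfloor\frac14\log q\rfloor$ stages of $D$ layers each, all layers being independent. It comes in two forms.

- In a *level* scrambler, all layers have width $2q$ and the same working names.
- In a *growing* scrambler, stage $j=1,\ldots,J$ has width $2^jq$. Each stage keeps the earlier working names and adds new ones. Vectors are extended to the new coordinates by zeros.

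In either form the final width $m$ is at most $q^{5/4}$. Let $U:\mathbb R^{2q}\to\mathbb R^m$ be the ideal action of the scrambler. The true action differs from it by $O(q^{-3/4}\log q)$ in operator norm. Put
$$y=Uu_1+q^{-2/3}\zeta,$$
where $\zeta$ is an independent standard Gaussian vector in $\mathbb R^m$. Then
$$\mathbb E\|y-Uu_1\|^2\le q^{-1/12}.\tag{4}$$

**Lemma 4.3.** *Let $C$ be the learner's configuration after a scrambler of either form. The distributions of $(C,y)$ and $(C,-y)$ are at total variation distance $O(q^{-1/12})$, with an absolute implied constant.*

**Proof.** Start from two orthogonal unit vectors $u,u'\in\mathbb R^{2q}$. Then $X=2$, $Y\le8q$ and $V\le2q$, so $\Psi=O(q)$. Couple two scramblers by Lemma 4.2 as long as $X>q^{-3/2}$, and use identical layers afterwards. The configurations agree after every layer.

Doubling the width leaves $X$ unchanged and at most doubles $\Psi$. So each stage multiplies the mean of $\Psi\cdot\mathbf 1[X>q^{-3/2}]$ by at most $2^{-12}$. At the end this mean is $O(q\,2^{-12J})=O(q^{-2})$. Since $\Psi\ge X$, the final vectors are within $q^{-3/4}$ of each other, except with probability $O(q^{-1/2})$.

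Two Gaussian distributions with covariance $q^{-4/3}I$, and means this close, are at total variation distance at most $q^{-3/4}/q^{-2/3}=q^{-1/12}$. Thus the distributions of $(C,Uu+q^{-2/3}\zeta)$ and $(C,Uu'+q^{-2/3}\zeta)$ are within $O(q^{-1/12})$. Apply this to the pairs $u_1,u_2$ and $u_2,-u_1$, and use the symmetry of $\zeta$. □

**Theorem 4.1.** *There is an absolute constant $\alpha>0$ such that, for every $p>0$, no probabilistic register learner using $\alpha t+O(1)$ registers identifies $W_\epsilon$ in the limit with probability $p$.*

**Proof.** Put $\alpha=\kappa/(2000D)$, and assume that $M$ is such a learner. We first show:

$(*)$ *If $A$ outputs a name $x$ on $w3^\infty$ with probability at least $1-\epsilon$, then $M$ converges to $x$ on $w3^\infty$ with probability at least $p$.*

Replace the names of $w$ other than $x$ by distinct names which are programs for the empty function. By Kleene's recursion theorem [16], there are infinitely many $e$ such that replacing $x$ by $e$ then produces the function $\phi_e$. Take such an $e\ge4$. It differs from the other names, because $\phi_e$ is total. The renamed function is in $W_\epsilon$, and $e$ is the only name in it which computes it. So $M$ converges on it to $e$ with probability at least $p$. Undoing the renaming gives $(*)$.

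Fix an integer $K>1/p$ and distinct names $z,e_1,\ldots,e_K$. Our input begins with a word taking $|1;\bot\rangle$ to $|1;z\rangle$. It continues with $K$ independent random blocks. Block $j$ has its own parameter $q_j$, new working and dummy names, and a sign $\pm$. It consists of:

1. a rotation of the plane of $z$ by $\pi/4$;
2. an exchange of $|2;z\rangle$ with the first working coordinate $u_1$;
3. a growing scrambler;
4. the word $g(\pm y)$;
5. the exchange in step 2 again;
6. a rotation of the plane of $z$ by $-\pi/4$;
7. an exchange of $|2;z\rangle$ with $|1;e_j\rangle$.

Let $w_0$ be the random word with all signs positive, and $w_j$ the one with a negative sign in block $j$ only.

The length of a block is bounded in terms of its parameter. We may therefore choose $q_1<\cdots<q_K$ so that at most $2q_j$ values precede the $j$th scrambler. By the end of a layer of width $m$, at most $2q_j+1000Dm\le1001Dm$ values have been read. For large $q_1$, then, $M$ holds at most $\kappa m$ names in that layer, as the lemmas require. Below, $o(1)$ refers to $q_1\to\infty$.

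Consider $A$. By (4), with probability $1-o(1)$ we have $\|y-Uu_1\|=o(1)$ in all blocks. Steps 2–5 then take $|2;z\rangle$ to $\pm|2;z\rangle$, with error $o(1)$. So, up to an error $o(1)$, a positive block fixes $|1;z\rangle$, and a negative block $j$ takes it to $-|1;e_j\rangle$. Later blocks fix $|1;e_j\rangle$. Errors at most add, since the operators are unitary. Hence, with probability $1-o(1)$ over $w_j$, the hypothesis of $(*)$ holds for $e_j$. Writing $E_j$ for the event that $M$ converges to $e_j$, we get
$$\Pr(E_j\text{ on }w_j3^\infty)\ge p-o(1).$$

Now fix the coins of $M$ and all blocks but the $j$th. The name $e_j$ first occurs after the $j$th scrambler, so $E_j$ depends only on the outputs made after that scrambler. On $w_0$, its indicator is therefore a function of $(C,y)$. On $w_j$, it is the same function of $(C,-y)$. By Lemma 4.3,
$$\Pr(E_j\text{ on }w_03^\infty)\ge p-o(1),\qquad j=1,\ldots,K.$$
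These $K$ events are disjoint, while $Kp>1$. This is a contradiction. □

The growing scrambler exploits the learner's shortage of registers early in the input. A forewarned learner has its full allowance from the start, and we obtain a smaller bound.

**Theorem 4.2.** *For every $p>0$ there is a constant $c>0$ such that no forewarned probabilistic register learner using $cn/\log n+O(1)$ registers identifies $W_\epsilon$ in the limit with probability $p$.*

**Proof.** Repeat the preceding construction with level scramblers and $q_1=\cdots=q_K=q$. Each block, including its gathering word, now has length $O(q\log q)$. Pad all the words with final zeros to a common length $n$, with $q\le n\le c_0Kq\log q$ and $c_0$ absolute. This does not affect the output of $A$.

Put $c=\kappa/(c_0K)$. For large $q$, the learner holds at most $\kappa q+O(1)\le2\kappa q$ names. Thus Lemma 4.3 applies, and the rest of the proof is unchanged. □

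The loss of the logarithm is real, and the reason is not special to $A$. The simulation below adapts the repeated unbiased sparsification which Bravyi et al. [4] used to simulate quantum queries.

**Theorem 4.3.** *Let $B$ be a quantum automaton with $r$ registers, as defined in Section 3, and let $p>\frac12$ and $\eta>0$. There is a forewarned probabilistic register learner using $O(n/\log n)$ registers with the following property. Whenever $B$ outputs a particular name $e$ on $w3^\infty$ with probability at least $p$, the learner outputs $e$ alone and stops, with probability at least $1-\eta$.*

*In particular, such a learner identifies $W_\epsilon$ finitely with probability $1-\eta$.*

**Proof.** Put $k=\lceil4rn\log(2r)/\log n\rceil$. The learner maintains a finitely supported estimate $v$ of the amplitude vector of $B$. The names occurring in $v$ are kept in registers, and the control refers to them by register numbers. Since $B$ treats all names alike, equality tests suffice for applying $\delta_\sigma$ to $v$. Each step adds at most one name.

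After every $k$ steps, the learner *thins* $v$ in each of the $r$ registers of $B$ in turn, and erases the names which no longer occur. To thin in register $i$, write $v=v_\bot+\sum_xv_x$ according to the content of that register. Suppose that at most $(2r+1)k$ names occur. Keep $v_\bot$ and the $k$ longest parts $v_x$. Divide the others into $k$ groups of $2r$ parts, filling up with zero vectors. Independently in each group, choose one part uniformly, multiply it by $2r$, and discard the rest.

This leaves at most $2k$ names in register $i$, and does not enlarge the support of $v$. So at most $2rk$ names survive all $r$ thinnings, and at most $(2r+1)k$ are present $k$ steps later, as supposed.

The thinned vector $\tilde v$ satisfies, for every vector $u$,
$$\mathbb E\tilde v=v,\qquad \mathbb E\|\tilde v\|^2\le2r\|v\|^2,\qquad \mathbb E|\langle u,\tilde v-v\rangle|^2\le\frac{2r}{k}\|v\|^2\|u\|^2.\tag{5}$$
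The first two relations are immediate. For the third, decompose $u$ in the same way as $v$. A group contributes a variance of at most $2r\sum|\langle u_x,v_x\rangle|^2$, summed over its parts, and every part in a group has $\|v_x\|^2\le\|v\|^2/k$.

There are $L\le rn/k$ thinnings in all, so $(2r)^L\le n^{1/4}$. Let $\xi$ be the true final vector and $\tilde\xi$ its estimate. The difference $\tilde\xi-\xi$ is the sum of the thinning errors, each carried forward by the later unitary operators. For a fixed input these terms are martingale differences. Hence (5) gives
$$\mathbb E\tilde\xi=\xi,\qquad\mathbb E\|\tilde\xi\|^2\le n^{1/4},\qquad \mathbb E|\langle u,\tilde\xi-\xi\rangle|^2\le\sum_{l=1}^L\frac{(2r)^l}{k}\|u\|^2\le\frac{2n^{1/4}}{k}\|u\|^2 .$$

The learner computes two independent estimates $\tilde\xi,\tilde\xi'$, using at most $2(2r+1)k$ registers. Let $\Pi_x$ project onto the vectors with $x$ in the first register. The probability that $B$ outputs $x$ is $p_x=\langle\Pi_x\xi,\xi\rangle$. We estimate it by $\tilde p_x=\langle\Pi_x\tilde\xi,\tilde\xi'\rangle$, which is zero unless the learner holds $x$. Now
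$$\tilde p_x-p_x=\langle\Pi_x\xi,\tilde\xi'-\xi\rangle+\langle\tilde\xi-\xi,\Pi_x\tilde\xi'\rangle,$$
and the second term has mean zero given $\tilde\xi'$. Therefore
$$\mathbb E\sum_x|\tilde p_x-p_x|^2\le\frac{2n^{1/4}}{k}\big(1+n^{1/4}\big)=O\Big(\frac{\log n}{\sqrt n}\Big).$$

For large $n$, with probability at least $1-\eta$, all the errors $|\tilde p_x-p_x|$ are less than $p-\frac12$. Then $e$ is the only name whose estimate has real part above $\frac12$, and the learner outputs it. For the finitely many remaining $n$, the learner keeps all names and calculates exactly.

The last assertion follows on taking $B=A$ and $p=1-\epsilon$. □

For $B=A$ with $\cos\theta=\frac35$, this learner needs only rational arithmetic and a fair coin.

## 5. Conclusions

The advantage found by Freivalds and Bonner grows to the largest possible order once input values may be held in superposition. To learn what $A$ learns with one register, a classical learner limited to equality tests must at times hold a fixed fraction of all the values it has read. Mind changes, unlimited control memory and a small probability of success do not remove this need. As in [5], every angle incommensurable with $\pi$ will do.

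The answer depends on a feature typical of inductive inference: the learner does not know how much data is to come. With that knowledge, the cost of $W_\epsilon$ is $\Theta(n/\log n)$, for any fixed probability of success strictly between 0 and 1.

We have not tried to optimize $\alpha$. Our proof also needs $\epsilon>0$, and we do not know whether a linear bound holds against a quantum learner which never errs. Finally, Theorem 4.3 requires one output to have probability above $\frac12$. It remains open whether forewarning helps when the quantum learner divides its probability among many correct programs.
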